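# Beyond one intervention per latent variable: exact worst-case counts for compact manifold-valued nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a sign condition, one perfect intervention per latent variable generically identifies a nonlinear causal representation whose variables range over compact intervals [CausalSmith, 2026]. This paper determines what is needed when the variables are angles, vectors, or rotations. The model has smooth positive mechanisms, shared diffeomorphic mixing, an observational environment, and single-node perfect interventions. The graph and targets are unknown. The number of nodes, at least two, and the dimension of each target are known.

For a node on a compact connected $d$-manifold, in the worst case over graphs, the least number of interventions that can give identification is exactly $d$ if the manifold has a boundary and $d+1$ if it has none. Generic identification requires exactly $d+1$ on every such manifold except the interval. The lower bounds hold even when the graph, targets, and intervention densities are disclosed. These counts follow from a necessary and sufficient condition for a family of intervention densities to have no continuous symmetry. An example on the torus has two representations with the same graph and observed laws whose versions of the child variable are independent in every environment.

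## 1 Introduction

Causal representation learning asks when data from several environments determine the latent variables behind an observation and the graph that connects them [Schölkopf et al., 2021]. Most nonparametric answers take each variable to be a real number. Many variables of interest are not: a position is a vector, the angle of a freely turning joint lies on a circle, and an orientation lies in $SO(3)$.

CausalSmith [2026] proves that one perfect intervention per variable generically suffices on fixed-sign strata of the compact cube. Its decoder recovers each variable as a conditional rank, the intervention mass between the variable's value and an endpoint of its interval. That paper leaves vector-valued nodes and other supports open. The natural extension would be generic identification from one intervention per latent dimension.

This extension is false for every compact state space except the interval. Theorem 7 gives the exact numbers of interventions per node, in the worst case over graphs with at least two nodes. The model is smooth and positive, with the number of nodes and the target dimensions known.

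| Compact state space | Some intervention densities identify | Generic intervention densities identify |
|---|---|---|
| Interval | $1$ | $1$ |
| Circle | $2$ | $2$ |
| Dimension $d\ge2$, with boundary (cube, ball) | $d$ | $d+1$ |
| Dimension $d$, no boundary (sphere, $SO(3)$) | $d+1$ | $d+1$ |

In both columns, sufficiency is for generic observational mechanisms. Below the first count, identification fails for *every* choice of mechanisms and interventions.

The central object is the *design* at a node, the tuple of intervention densities applied to it. A design is *flexible* if a nonconstant smooth path of transformations preserves all of its densities, and *rigid* otherwise. Theorem 2 shows that a flexible node can be entangled with any nondescendant without changing the observed laws. Theorem 3 characterizes rigidity through the level sets of the density ratios. With $d$ interventions these level sets are typically curves. Arcs have ends from which a rank can be measured, while closed curves can be rotated.

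Theorem 6 shows that flexibility is the only obstruction in a class of regular worlds. By Theorem 5, regularity is generic on compact state spaces once each node has as many interventions as dimensions. Theorem 8 gives a further lower bound for decoders that read the latent state from likelihood-ratio values. In the worst case such a decoder needs five interventions on a rotation, although four identify it.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 studies designs, Section 5 proves identification, and Section 6 derives the counts. Section 7 records limitations. The proofs are in the appendices.

## 2 Related work

For real-valued variables and an unknown graph, von Kügelgen et al. [2023] prove identification from one intervention per node for two variables under a genericity condition, and from two paired interventions per node in general. Varıcı et al. [2025] remove the pairing. CausalSmith [2026] reaches one intervention per node for any number of interval-valued variables. Three tools are taken from that paper: the cover-separation condition, the invariance of a ratio law under interventions on nonancestors, and the use of affine paths to prove density.

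The closest result for vector-valued targets is due to Wendong et al. [2023, Assumption 4.4 and Theorem 4.5]. With known graph and targets, they identify a Euclidean block of dimension $d$ that has parents from $d+1$ perfect interventions, under a rank condition. The present results lower this count to $d$ for suitable designs and determine which designs those are. They also show that $d-1$ is insufficient in the worst case, and they require neither the graph nor the targets. The proof of Theorem 6 shares their outline of first obtaining a triangular map and then using independence. Acartürk et al. [2026] give sufficient conditions for block identification through the rank of score differences. Lippe et al. [2022] treat multidimensional factors with temporal data. Cao et al. [2026] obtain an exact logarithmic count for scalar variables, using multi-node interventions and paired observations.

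Measure-preserving transformations are a classical source of nonidentifiability [Hyvärinen and Pajunen, 1999], and Wendong et al. [2023] apply them on a region where the densities coincide. For paired data, Brehmer et al. [2022] use the rigidity of measure-preserving maps of the line and discuss its failure on other spaces. The idea of a parent-dependent rotation is therefore not new. The contribution here is to determine when such a transformation survives a given design, and the resulting matching bounds. The flows used are of the type introduced by Nambu [1973]. Surrounding parents appear in the study of soft interventions [Varıcı et al., 2025, Jin and Syrgkanis, 2024]. Zhou et al. [2019] use embedding dimension to study representations of rotations.

## 3 Setup and intervention designs

Smooth means $C^\infty$. A *state space* is a connected smooth manifold of positive dimension, with or without boundary, or a finite product of such manifolds. It is *closed* if it is compact and has no boundary. Each state space carries a fixed smooth positive reference measure, of mass one in the compact case. A *density* is a smooth, strictly positive probability density, and is identified with its law. For $A\subseteq[n]$, write $M_A=\prod_{i\in A}M_i$.

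**Definition 1** (World). A world $W$ consists of the following.

- **(Mechanisms.)** A DAG $G$ on $[n]$, state spaces $M_i$ of dimensions $d_i$, and smooth positive conditional densities $p_i(v_i\mid v_{\mathrm{pa}(i)})$. Each $p_i$ depends on every one of its parents (causal minimality).
- **(Interventions.)** A finite set $E$, a surjective target map $\pi:E\to[n]$, and a density $q_e$ on $M_{\pi(e)}$ for each $e\in E$. Put $E_i=\pi^{-1}(i)$ and $k_i=|E_i|$.
- **(Mixing.)** A diffeomorphism $f:M_{[n]}\to\mathcal X$. The latent variables are the components of $V=f^{-1}$.

The observational law is $P^0=f_\#\prod_i p_i$. The law $P^e$ is obtained by replacing $p_{\pi(e)}$ with $q_e$. For $e\in E_i$, the unique continuous version of $R_e=dP^e/dP^0$ satisfies

$$R_e(f(v))=r_e(v_i,v_{\mathrm{pa}(i)}):=\frac{q_e(v_i)}{p_i(v_i\mid v_{\mathrm{pa}(i)})}.\tag{1}$$

**Definition 2** (Identification). A *competitor* of $W$ is a world $W'$ with the same $n$, $E$, $\mathcal X$, and observed laws, in which the target of each environment has the same dimension as in $W$. It *recovers* node $i$ if it has a node $i'$ with $E'_{i'}=E_i$ and $V'_{i'}=h(V_i)$ for a diffeomorphism $h$.

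Node $i$ is *identified* if every competitor recovers it. It is *identified given the graph* if every competitor with $G'=G$ and $\pi'=\pi$ recovers it. The world is identified if all its nodes are.

A competitor that recovers all nodes has the same graph up to relabeling, because by (1) the parents of $i$ are the other variables on which $R_e$ depends. Whether a world is identified does not depend on $f$.

**Definition 3** (Designs and rigidity). A *design* of size $k$ on $M$ is a tuple $(q_1,\dots,q_k)$ of densities. Its *contrast map* is

$$\rho=\big(\log(q_2/q_1),\dots,\log(q_k/q_1)\big):M\to\mathbb R^{k-1}.$$

A *symmetry* is a diffeomorphism $T$ of $M$ with $T_\#q_a=q_a$ for all $a$. A *path of symmetries* is a family $(T_s)_{s\in[0,1]}$ of symmetries such that $(s,v)\mapsto(s,T_sv)$ is a diffeomorphism. The design is *rigid* if every such path is constant, and *flexible* otherwise.

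The design at node $i$ is $(q_e)_{e\in E_i}$. On a compact $M$, every smooth map into $\mathbb R^{k-1}$ is a contrast map up to an additive constant: take $q_1=1$ and normalize the exponentials of its components.

**Definition 4** (Graph notation). A *nondescendant* of $i$ is a node $j\ne i$ with no directed path from $i$ to $j$. The *surrounding parents* of $i$ are

$$\mathrm{sur}(i)=\{j\in\mathrm{pa}(i):\text{ every child of }i\text{ is a child of }j\}.$$

For fixed $G$, $\pi$, and compact state spaces, let $\Theta$ be the convex set of all tuples $((p_i),(q_e))$, with the $C^\infty$ topology. The causally minimal tuples form an open dense subset. Topological statements about worlds refer to $\Theta$, and designs carry the same topology.

## 4 Rigid and flexible designs

The obstruction already appears with two angles.

**Theorem 1** (Torus witness). *On the graph $1\to2$ with $M_1=M_2=\mathbb R/2\pi\mathbb Z$ and uniform reference measures, let*

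$$p_1=1,\qquad q_1(x)=1+\tfrac12\cos x,\qquad p_2(y\mid x)=1+\tfrac14(2+\cos x)\cos y,\qquad q_2=1.$$

*The law of $R_2$ differs under $P^0$ and $P^1$. Nevertheless, for each integer $m\ge3$ there is a competitor with the same graph, targets, and intervention densities in which $V_2'=V_2+mV_1$. The variables $V_2'$ and $V_2$ are independent under each of $P^0,P^1,P^2$.*

This world is cover-separated in the sense of CausalSmith [2026]. The construction extends to every flexible design.

**Theorem 2** (Twisting obstruction). *Let $W$ be any world. Suppose the design at $i$ is flexible and $j$ is a nondescendant of $i$. Then there is a smooth family of competitors $W^\lambda$, $0\le\lambda\le\lambda_0$, with $W^0=W$ and $\lambda_0>0$, such that:*

- ***(Same experiment.)*** *All have the state spaces, targets, and intervention densities of $W$.*
- ***(Different variable.)*** *No $W^\lambda$ with $\lambda>0$ recovers node $i$.*
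- ***(Same graph.)*** *If $j\in\mathrm{sur}(i)$, all have graph $G$.*

The theorem places no condition on the observational mechanisms or on the number of interventions at other nodes. It remains to decide which designs are flexible.

**Definition 5** (Loop). A *loop* of a design on a $d$-dimensional state space is an embedded circle in the interior on which $\rho$ is constant, and on a neighborhood of which $d\rho$ has rank exactly $d-1$.

**Theorem 3** (Rigidity criterion). *A design on a $d$-dimensional state space, compact or not, is rigid if and only if $\operatorname{rank}d\rho\ge d-1$ on a dense set and the design has no loop.*

**Theorem 4** (Size of rigid designs). *Consider designs of size $k$ on a state space $M$ of dimension $d$.*

- ***(a)*** *If $k<d$, every design is flexible. If $k=d$ and $M$ has no boundary, every design with a proper contrast map is flexible. In particular, on a closed $M$ every design of size $d$ is flexible.*
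- ***(b)*** *Let $M$ be compact with nonempty boundary, and let $k=d$. A rigid design exists. If $d=1$, every design is rigid. If $d\ge2$, the flexible designs contain a nonempty open set. If $M$ immerses in $\mathbb R^d$, the rigid designs contain a nonempty open set.*
- ***(c)*** *If $M$ is compact and $k>d$, there is an open dense set of designs that have $\operatorname{rank}d\rho=d$ on a dense set. These designs are rigid.*

On a cube of dimension at least two, both behaviors are therefore stable under perturbation at $k=d$. Both also occur for $d$ Gaussian interventions on $\mathbb R^d$, $d\ge2$. With a common covariance and affinely independent means, $\rho$ is affine and surjective, so the design is rigid. If two covariances differ by a positive definite matrix, the corresponding log-ratio has a definite quadratic part. Then $\rho$ is proper and the design is flexible.

## 5 Population identification

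The converse to Theorem 2 requires conditions that exclude accidental cancellations.

**Definition 6** (Regular world). A world is *regular* if the following hold.

- **(R1: Grouping.)** $\int R_eR_{e'}\,dP^0\ne1$ for all distinct $e,e'$ with the same target.
- **(R2: Cover separation.)** For each edge $j\to i$ of the transitive reduction of $G$, there are $e\in E_i$ and $e'\in E_j$ such that $R_e$ has different laws under $P^0$ and $P^{e'}$.
- **(R3: Own rank.)** For each $i$, the map $v_i\mapsto(r_e(v_i,z))_{e\in E_i}$ has injective differential at a dense set of points $(v_i,z)$.
- **(R4: Parent response.)** For each $i$ with parents, there are $e\in E_i$ and a vector-valued Borel function $\varphi$ such that
$$\mu_i(z)=\int\varphi(r_e(v,z))\,q_e(v)\,dv$$
converges absolutely, is smooth on $M_{\mathrm{pa}(i)}$, and has injective differential on a dense set.

Condition (R3) replaces the fixed-sign assumption, which cannot hold on a circle.

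**Theorem 5** (Generic regularity). *Fix $G$, $\pi$, and compact state spaces.*

- ***(a)*** *Fix designs whose contrast maps have rank at least $d_i-1$ on dense sets, for example rigid designs. Then a residual, hence dense, set of observational mechanisms gives regular worlds.*
- ***(b)*** *If $k_i\ge d_i$ for all $i$, the regular worlds contain an open dense subset of $\Theta$.*

**Theorem 6** (Exact node identification). *Let $W$ be a regular world on arbitrary state spaces.*

- ***(Targets and graph.)*** *After its nodes are relabeled, every competitor has $\pi'=\pi$ and $G\subseteq G'$.*
- ***(Unknown graph.)*** *Node $i$ is identified if and only if its design is rigid or it has no nondescendant.*
- ***(Known graph.)*** *Node $i$ is identified given the graph if and only if its design is rigid or $\mathrm{sur}(i)=\varnothing$.*

The first clause makes $G$ the unique sparsest compatible graph. The third therefore also describes what can be identified by selecting a competitor with the fewest edges.

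**Remark 1.** Suppose each node either has $d_i=1$ or has a contrast map of rank $d_i$ at some point. Then Theorem 6 holds without the dimension requirement in Definition 2.

## 6 Intervention counts

For a compact state space $M$ of dimension $d$, define

$$\kappa_{\min}(M)=\begin{cases}d,&\partial M\ne\varnothing,\\ d+1,&\partial M=\varnothing,\end{cases}\qquad\kappa_{\rm gen}(M)=\begin{cases}1,&M\text{ is an interval},\\ d+1,&\text{otherwise.}\end{cases}$$

**Theorem 7** (Exact counts). *Fix compact state spaces $M_1,\dots,M_n$ and a target map with counts $k_1,\dots,k_n$.*

- ***(Sufficiency by design.)*** *If $k_i\ge\kappa_{\min}(M_i)$ for all $i$, there are designs such that, on every DAG, a residual set of observational mechanisms gives identified worlds.*
- ***(Generic sufficiency.)*** *If $k_i\ge\kappa_{\rm gen}(M_i)$ for all $i$, then on every DAG the identified worlds contain an open dense subset of $\Theta$.*
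- ***(Necessity.)*** *Let $i$ have a nondescendant in $G$. If $k_i<\kappa_{\min}(M_i)$, node $i$ is unidentified in every world on $G$. If $k_i<\kappa_{\rm gen}(M_i)$, it is unidentified on a nonempty open set of worlds. If $\mathrm{sur}(i)\ne\varnothing$, both failures persist given the graph and the intervention densities.*

For $n\ge2$, every node has a surrounding parent in some DAG, so the counts are exact in the worst case over graphs. For identification with an unknown graph, they are also exact on each fixed DAG with at least two roots, since every node then has a nondescendant. In particular, one intervention per latent dimension is generically sufficient on all DAGs if and only if every $M_i$ is an interval.

The least count on $\mathbb R^d$ is also $d$. Necessity follows from Theorems 2 and 4(a). For sufficiency, take a regular world with rigid designs on cubes, delete the boundaries, and map each open cube onto Euclidean space. This preserves Definition 6 and the criterion in Theorem 3, so Theorem 6 applies.

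Say that a world *has a ratio decoder* if $V(x)$ is a function of $(R_e(x))_{e\in E}$ on all of $\mathcal X$. The decoder of CausalSmith [2026] has this form.

**Theorem 8** (Cost of ratio decoding). *Let the state spaces be compact. If a world has a ratio decoder and $i$ has no children, then $M_i$ embeds topologically in $\mathbb R^{k_i}$. Conversely, if every $M_i$ embeds smoothly in $\mathbb R^{k_i}$, then on every DAG there is a nonempty open set of identified worlds with ratio decoders.*

The spaces $\mathbb{RP}^2$ and $\mathbb{RP}^3\cong SO(3)$ embed smoothly in $\mathbb R^4$ and $\mathbb R^5$ respectively, and do not embed topologically in lower dimension [Hopf, 1940]. In the worst case over graphs, an undirected axis in space thus needs three interventions for identification and four for ratio decoding. A rotation needs four and five.

## 7 Limitations and future work

All objects here are $C^\infty$, while CausalSmith [2026] works with $C^3$ mechanisms and $C^2$ mixing. Genericity is proved only for compact state spaces, and the results concern population laws rather than finite samples.

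Two cases on a fixed graph are not classified when some node has $k_i<d_i$. The first is a node that is an ancestor of all other nodes. The second is a node without surrounding parents when the graph is known. In both cases, interventions on children may supply the missing information. Also, for a manifold with boundary that does not immerse in $\mathbb R^d$, Theorem 4 constructs a rigid design of size $d$ but does not decide whether one can be stable under perturbation.

# Appendices

## A Auxiliary statements

Every compact state space $M$ is a domain, possibly with corners, in a closed connected manifold $N$ of the same dimension: double each factor that has a boundary. Every smooth closed manifold is diffeomorphic to a real-analytic submanifold of Euclidean space [Whitney, 1936], so we take $N$ to be one.

**Lemma 1** (Segment argument). *Let $F$ be a continuous real function on a convex set of tuples of densities on compact state spaces. If $F$ is polynomial along every segment and is not identically zero, then $\{F\ne0\}$ is open and dense.*

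*Proof.* Openness follows from continuity. On the segment from any point to a point where $F\ne0$, the function is a nonzero polynomial and has finitely many zeros. ∎

Consider one node with compact state space $M$ of dimension $d$, compact parent space $Z$ of dimension $D$, mechanism $p(v\mid z)$, and design $(q_1,\dots,q_k)$. Put $m_a(z)=\int p(v\mid z)^aq_1(v)^{1-a}\,dv$ and define

$$\begin{aligned}\alpha&=d_v(p/q_1)\wedge d(q_2/q_1)\wedge\dots\wedge d(q_d/q_1)&&\text{on }M\times Z,\text{ if }k\ge d,\\ \beta&=dm_2\wedge\dots\wedge dm_{D+1}&&\text{on }Z,\text{ if }D\ge1,\\ \gamma&=d(q_2/q_1)\wedge\dots\wedge d(q_{d+1}/q_1)&&\text{on }M,\text{ if }k>d.\end{aligned}$$

In local coordinates, each form is a single determinant.

**Lemma 2** (Generic rank). *Each of $\alpha,\beta,\gamma$ has the following properties.*

- ***(a)*** *With $q_1$ fixed, its value at a given point is polynomial along segments in the other densities, and is nonzero for some choice of them.*
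- ***(b)*** *Its zero set is nowhere dense for an open dense set of the densities that enter it.*

*Proof.* (a) Polynomial dependence is clear from the formulas. For $\alpha$ and $\gamma$, choose the $d$ other densities as $q_1(1+\varepsilon\psi_a)$. Here $\varepsilon>0$ is small, and the $\psi_a$ have $q_1$-mean zero and form local coordinates at the given point of $M$.

For $\beta$ at $z_0$, take a smooth, positive, nonconstant $u$ with $\int uq_1=1$. Take smooth functions $\zeta_1,\dots,\zeta_D$ on $Z$ that vanish at $z_0$ and form local coordinates there. For small $\varepsilon>0$, set

$$p(v\mid z)=q_1(v)\Big\{u(v)+\varepsilon\sum_{l=1}^D\zeta_l(z)\Big(u(v)^l-\int u^lq_1\Big)\Big\}.$$

Then $\partial m_{a+1}/\partial\zeta_l(z_0)=(a+1)\,\varepsilon\operatorname{Cov}_{q_1}(u^a,u^l)$ for $1\le a,l\le D$. The covariance matrix is nonsingular, because no nonconstant polynomial is constant on the interval $u(M)$.

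(b) By (a) and Lemma 1, the tuples for which the form is not identically zero are open and dense. Tuples of polynomials in the ambient Euclidean coordinates are also dense. To see this, extend each density smoothly, approximate it in $C^\infty$ by a polynomial $P$, and replace $P$ by $P-\int P\,dv+1$. Hence polynomial tuples with a form that is not identically zero are dense.

For such a tuple, each $m_a$ is a polynomial in $z$, and the form is real analytic on a connected neighborhood of its domain in the ambient closed manifold. It therefore vanishes to infinite order at no point. By compactness, its jet of some finite order is nowhere zero. This last property is open in the densities, and it prevents the form from vanishing on an open set. ∎

**Lemma 3** (Transfer of dependence). *Let $\Psi:M'_{[n]}\to M_{[n]}$ be a diffeomorphism. Let $F$ be a smooth vector-valued map on $M_A$ whose differential is injective on a dense set. If $F\circ\Psi_A$ does not depend on $v_l'$, then neither does $\Psi_A$.*

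*Proof.* The map $\Psi_A$ is open, so the preimage of a dense set is dense. On that preimage the chain rule gives $\partial_{v'_l}\Psi_A=0$. This extends everywhere by continuity, and $M_l'$ is connected. ∎

## B Proofs of the main results

### Proof of Theorem 1

Put $a(x)=(2+\cos x)/4$. Integrating against the uniform probability measure gives

$$\int R_2^{-1}\,d(P^1-P^0)=\int\Big(1+\frac{a(x)^2}{2}\Big)\frac{\cos x}{2}\,dx=\frac1{32},$$

so the two ratio laws differ.

The map $(x,y)\mapsto(x,y+mx)$ is a diffeomorphism of the torus with unit Jacobian. It preserves $p_1,q_1,q_2$ and changes $p_2$ into $1+a(x)\cos(y'-mx)$, which still depends on $x$. Composing $f$ with its inverse gives the competitor.

In each environment the density of $(V_1,V_2)$ is a trigonometric polynomial of degree at most two in $x$. For integers $b$ and $c\ne0$, the Fourier coefficient of $(V_2,V_2')$ at $(b,c)$ equals that of $(V_1,V_2)$ at $(cm,b+c)$. It vanishes because $|cm|\ge3$. Hence $V_2'$ is uniform and independent of $V_2$. ∎

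### Proof of Theorem 2

**1. The twist.** A nonconstant path of symmetries has $\partial_sT_sx\ne0$ at some point $x$ and time $s_0<1$. Replace it by $T_{s_0}^{-1}T_{s_0+(1-s_0)s}$. Now $T_0=\mathrm{id}$, and $T_sx\ne x$ for all small $s>0$. Choose a smooth $g:M_j\to[0,1]$ that attains both $0$ and $1$. Let $\Phi$ replace $v_i$ by $T_{\lambda g(v_j)}v_i$ and fix the other coordinates. Put $\Psi=\Phi^{-1}$, and let $J$ be its Jacobian with respect to the reference measures. This equals the Jacobian of $T_{\lambda g(v_j)}^{-1}$ at $v_i$.

**2. The new world.** Define

$$p_i^\lambda=(p_i\circ\Psi)J,\qquad p_l^\lambda=p_l\circ\Psi\quad(l\ne i),\qquad f^\lambda=f\circ\Psi.$$

Only the mechanisms of $i$ and its children change, and $j$ is not among these nodes. The factor $p_i^\lambda$ is normalized by change of variables. For a child of $i$, only the conditioning argument changes. The new factors are therefore conditional densities for the graph $G^+$ obtained by adding edges from $j$ to $i$ and to each child of $i$. This graph is acyclic, because a simple cycle would use exactly one new edge and would give a directed path from $i$ to $j$ in $G$.

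**3. Equality of laws.** The map $\Phi$ pushes a density $w$ to $(w\circ\Psi)J$. For $e\in E_i$, symmetry gives $(q_e\circ\Psi)J=q_e$. For $e\notin E_i$, we have $q_e\circ\Psi=q_e$. Thus $\Phi$ carries every latent environment law of $W$ to the corresponding law built from $(p_l^\lambda)$ and the original $(q_e)$. Deleting the edges of $G^+$ on which the mechanisms do not depend gives a competitor $W^\lambda$.

**4. Nonrecovery and the graph.** The new variable at $i$ is $T_{\lambda g(V_j)}V_i$. On $\{V_i=x\}$ it takes both values $x$ and $T_\lambda x$, so for small $\lambda>0$ it is not a function of $V_i$. If $j\in\mathrm{sur}(i)$, then $G^+=G$. Each edge of $G$ is witnessed by two points at which a mechanism takes different values. Since $p^\lambda\to p$ pointwise, no edge is deleted for small $\lambda$. ∎

### Proof of Theorem 3

A diffeomorphism is a symmetry exactly when it preserves the law $q_1$ and the function $\rho$. To prove flexibility, it therefore suffices to find a nonzero vector field $Y$, compactly supported in the interior, that is divergence-free for $q_1$ and satisfies $d\rho(Y)=0$. Its flow is then a nonconstant path of symmetries. Below, $w$ denotes the Lebesgue density of $q_1$ in the coordinates in use.

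**1. Low rank gives flexibility.** Suppose the rank is at most $d-2$ on a nonempty open set. It is constant on a smaller open set in the interior. The constant rank theorem gives coordinates there in which $\rho$ does not depend on $x_{d-1}$ or $x_d$. For a nonzero bump function $\chi$, take

$$Y=w^{-1}\big((\partial_d\chi)\,\partial_{d-1}-(\partial_{d-1}\chi)\,\partial_d\big).$$

**2. A loop gives flexibility.** Let $L$ be a loop. By the constant rank theorem, the image of $d\rho$ is locally constant along $L$, hence constant. Choose a linear map $A:\mathbb R^{k-1}\to\mathbb R^{d-1}$ that is injective on this image, and put $y=A\rho$. Near $L$, the map $y$ is a submersion and $\ker dy=\ker d\rho$.

Let $\vartheta$ be a smooth retraction of a neighborhood onto $L\cong S^1$. The map $(y,\vartheta)$ is injective on $L$ and has invertible differential along $L$. Since $L$ is compact, it maps a neighborhood of $L$ diffeomorphically onto $B\times S^1$ for some open ball $B\subseteq\mathbb R^{d-1}$. For a nonzero bump function $\chi$ on $B$, take

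$$Y=\chi(y)\,w(y,\vartheta)^{-1}\,\partial_\vartheta.$$

When $d=1$, the ball is a point and $\chi=1$.

**3. Points of full rank.** Now assume the rank is at least $d-1$ on a dense set and there is no loop. Let $(T_s)$ be a path of symmetries. After composing with $T_0^{-1}$, we may assume $T_0=\mathrm{id}$. If $d\rho$ has rank $d$ at an interior point $x$, then $x$ is isolated in its level set. The path $s\mapsto T_sx$ stays in that level set, so it is constant.

**4. Points on arcs.** Let $\Omega$ be the set of interior points near which the rank is identically $d-1$. Together with the points of Step 3, it is dense. For a coordinate projection $A:\mathbb R^{k-1}\to\mathbb R^{d-1}$, put $y=A\rho$, and let $\Omega_A\subseteq\Omega$ be the set on which $y$ is a submersion. These open sets cover $\Omega$, and every $T_s$ preserves each of them.

Call a connected component of a fiber of $y|_{\Omega_A}$ a *leaf*. Since $\ker dy=\ker d\rho$ on $\Omega_A$, a compact leaf would be a loop. Every leaf is therefore an embedded open arc.

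In local coordinates $(y,t)$, give the fiber over $c$ the measure $\ell_c=w(c,t)\,dt$. By change of variables, $\ell_c$ is independent of the choice of $t$ and is preserved by every symmetry. Fubini's theorem gives

$$\int\ell_c\big(y^{-1}(c)\cap\Omega_A\big)\,dc=q_1(\Omega_A)\le1.$$

Thus $\ell_c$ is finite for almost every $c$. Since $y|_{\Omega_A}$ is open, the union of the leaves of finite measure is dense in $\Omega_A$.

By continuity in $s$, each $T_s$ maps every leaf onto itself and preserves its orientation. On an arc of finite measure, a point is determined by the mass on one side of it. Hence $T_s$ fixes these leaves pointwise. It follows that $T_s$ is the identity on a dense set, and so everywhere. ∎

### Proof of Theorem 4

**1. Part (a).** If $k<d$, the rank is at most $d-2$ everywhere and Theorem 3 applies. Let $k=d$, with $\rho$ proper and $\partial M=\varnothing$. If the rank never equals $d-1$, the design is again flexible. Otherwise the image of $\rho$ contains an open set, and by Sard's theorem it contains a regular value. The fiber over this value is a nonempty compact one-manifold without boundary. Each of its components is a loop.

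**2. Part (b), open sets.** If $d=1$, then $M$ is an interval and contains no circle, so every design is rigid.

Let $d\ge2$. Embed $\bar B\times S^1$ in the interior, where $\bar B$ is the closed unit ball of $\mathbb R^{d-1}$. Choose a design with $\rho(y,\vartheta)=y+c$ on this set, for a constant $c$. For any sufficiently $C^1$-close $\tilde\rho$ and each $\vartheta$, the map $y\mapsto y+c-\tilde\rho(y,\vartheta)$ is a contraction of $\bar B$ into its interior. Its fixed point depends smoothly on $\vartheta$ and traces a loop. All nearby designs are therefore flexible.

Suppose $\iota:M\to\mathbb R^d$ is an immersion. Choose $\rho=(\iota_1,\dots,\iota_{d-1})$ up to a constant. For every nearby $\tilde\rho$, the map $(\tilde\rho,\iota_d)$ is an immersion. So $d\tilde\rho$ has rank $d-1$ everywhere, and $\iota_d$ has no critical point along a level curve of $\tilde\rho$. There is thus no loop, and all nearby designs are rigid.

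**3. Part (b), existence.** Let $d\ge2$ and $M\subset N$ as in Appendix A. The open set $N\setminus M$ is nonempty. Take a Morse function on $N$, and use a diffeomorphism of $N$ to move its finitely many critical points into $N\setminus M$. Call the result $g$, and let $F_t$ be its gradient flow for some metric.

Since $|\nabla g|$ is bounded below on $M$, the orbit of every interior point leaves the interior in finite time in both directions. Call the closure of a maximal interior orbit segment a *chord*. A chord is *good* if both ends lie in open boundary faces of codimension one and $\nabla g$ is transverse to the boundary there. Any other chord consists of critical values of a map $S\times\mathbb R\to N$, $(b,t)\mapsto F_t(b)$, where $S$ is an open boundary face of some codimension. By Sard's theorem, the union $O$ of the good chords is dense in $M$.

By transversality and the implicit function theorem, the initial points of good chords form an open subset $\Gamma$ of the codimension-one faces, and the travel time $\tau$ is smooth on $\Gamma$. The map $(b,s)\mapsto F_{s\tau(b)}(b)$ is a diffeomorphism from $\Gamma\times[0,1]$ onto $O$, which is open in $M$.

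Choose countably many disjoint closed coordinate balls $B_m\subset\Gamma$ with dense union. On $B_m$, identified with the unit ball of $\mathbb R^{d-1}$, consider

$$y\longmapsto y\exp\{-1/(1-|y|^2)\},$$

extended by zero. Its Jacobian determinant is analytic in the open ball and nonzero at the origin, so it has rank $d-1$ on a dense subset of the ball. Extend it to a map $\sigma_m$ that is constant along the chords starting in $B_m$ and zero elsewhere. This map is smooth on $M$, because its support is a compact subset of $O$.

Choose $\varepsilon_m>0$ so small that $\rho=\sum_m\varepsilon_m\sigma_m$ converges in $C^\infty$. The supports are disjoint, so $d\rho$ has rank $d-1$ on a dense set. Also $d\rho(\nabla g)=0$ everywhere. A loop would therefore be everywhere tangent to the nonzero field $\nabla g$, which is impossible at the maximum of $g$ on the loop. A design with contrast map $\rho$, up to a constant, is rigid by Theorem 3.

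**4. Part (c).** Apply Lemma 2(b) to $\gamma$. The resulting designs have rank $d$ on a dense set. No nonempty open set has rank identically $d-1$, so there is no loop, and Theorem 3 gives rigidity. ∎

### Proof of Theorem 5

**1. Grouping.** For $e,e'\in E_i$,

$$\int R_eR_{e'}\,dP^0=\iint\frac{q_e(v)q_{e'}(v)}{p_i(v\mid z)}\,\nu(z)\,dv\,dz.$$

Here $\nu$ is the observational density of the parents, which does not involve $p_i$. The expression is continuous on $\Theta$ and strictly convex in $p_i$. It equals one at no more than two points of any nondegenerate segment in $p_i$. Thus (R1) is open in $\Theta$ and is dense for each fixed choice of designs.

**2. Cover separation.** For an edge $j\to i$, with $e\in E_i$ and $e'\in E_j$, consider

$$F=\int R_e^{-1}\,d(P^{e'}-P^0)=\int\frac{p_i^2}{q_e}\,(q_{e'}-p_j)\prod_{l\ne i,j}p_l\,dv.$$

It is continuous on $\Theta$ and polynomial along segments in the mechanisms. To see that it is not identically zero, take $p_l=1$ for $l\ne i,j$, and take a parent-free $p_j\ne q_{e'}$. Let $\psi\not\equiv0$ be smooth with $q_e$-mean zero, and set

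$$p_i=q_e(v_i)\Big\{1+\varepsilon\,\psi(v_i)\sqrt{C+q_{e'}(v_j)-p_j(v_j)}\Big\},$$

with $C$ large and then $\varepsilon>0$ small. This gives

$$F=\varepsilon^2\int\psi^2q_e\cdot\int(q_{e'}-p_j)^2>0.$$

The condition that $F\ne0$ for every edge implies (R2). It is open in $\Theta$ and, by Lemma 1, dense for each fixed choice of designs.

**3. Part (b).** At a node, number the interventions $1,\dots,k$. Since $p/q_1=1/r_1$ and $q_a/q_1=r_a/r_1$, the differential in (R3) is injective wherever $\alpha\ne0$. The differential in (R4) is injective wherever $\beta\ne0$, with $\varphi(r)=(r^{-2},\dots,r^{-D-1})$. Condition (R4) also implies causal minimality. Intersect the finitely many open dense sets from Steps 1 and 2 and Lemma 2(b).

**4. Part (a).** Fix the designs. At each node, choose a countable dense set of points $(v,z)$ with $\operatorname{rank}d\rho(v)\ge d-1$. The kernel of the differential in (R3) is $\ker d\rho\cap\ker d_v(p/q_1)$. It is trivial if $d\rho(v)$ has rank $d$. Otherwise $\ker d\rho(v)$ is spanned by a vector $\xi$, and the requirement is $d_v(p/q_1)(\xi)\ne0$. This affine functional is nonzero at a suitable $p=q_1(1+\varepsilon\psi)$, so Lemma 1 makes the requirement open and dense.

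By Lemmas 1 and 2(a), the requirement $\beta(z)\ne0$ is likewise open and dense for each $z$ in a countable dense set. The space of mechanisms is an open subset of a closed affine subspace of a Fréchet space, so it is a Baire space. Intersecting these conditions with those of Steps 1 and 2 proves the claim. ∎

### Proof of Theorem 6 and Remark 1

Let $W'$ be a competitor. Put $\Phi=f'^{-1}\circ f$ and $\Psi=\Phi^{-1}$. The continuous likelihood ratios of the two worlds coincide, so $r_e\circ\Psi=r_e'$ for every $e$.

**1. Targets.** If $\pi'(e)\ne\pi'(e')$, then $R_eR_{e'}P^0$ is the law obtained in $W'$ by replacing two distinct mechanisms. It has mass one. By (R1), environments with a common target in $W$ therefore have a common target in $W'$. Hence $\pi'=\sigma\circ\pi$ for a surjection $\sigma:[n]\to[n]$, which must be a bijection. Relabel so that $\pi'=\pi$. Definition 2 then gives $d_i'=d_i$.

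For Remark 1, note that $\rho_i(V_i)=\rho_i'(V_i')$, since both consist of the same observed log-ratios. So $d_i'$ is at least the maximal rank of $d\rho_i$. Under the hypothesis of the remark, $d_i'\ge d_i$ for every $i$. Both lists sum to $\dim\mathcal X$, so equality holds without being assumed.

**2. A common order.** Suppose $j\ne i$ is not an ancestor of $i$ in $G'$. An intervention on $j$ leaves unchanged the joint law of $V_i'$ and its ancestors, and hence the law of each $R_e$ with $e\in E_i$. By (R2), every edge of the transitive reduction of $G$ is therefore an ancestral relation in $G'$. Number the nodes in a topological order of $G'$. This order is also topological for $G$.

**3. Triangularity.** The map $F=(r_e)_{\pi(e)\le i}$ on $M_{\le i}$ has a block triangular differential. By (R3), its diagonal blocks are all injective on an open dense set, so $dF$ is injective there. The composition $F\circ\Psi_{\le i}=(r'_e)_{\pi(e)\le i}$ depends only on $v'_{\le i}$. By Lemma 3, so does $\Psi_{\le i}$.

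Thus $d\Psi$ is invertible and block triangular, with square diagonal blocks. These blocks are invertible, and $d\Phi$ is block triangular as well. By connectedness, $\Phi_{\le i}$ depends only on $v_{\le i}$. Hence $\Phi_{\le i}$ and $\Psi_{\le i}$ are mutually inverse diffeomorphisms. For $z\in M_{<i}$, the map

$$H_z=\Phi_i(z,\cdot):M_i\to M_i'$$

is a diffeomorphism with inverse $\Psi_i(\Phi_{<i}(z),\cdot)$.

**4. Symmetries.** Let $e\in E_i$. Under $P^e$, the variable $V_i$ has law $q_e$ and is independent of $V_{<i}$. Likewise $V_i'$ has law $q'_e$ and is independent of $V'_{<i}$. By Step 3, $V_{<i}$ and $V'_{<i}$ determine each other. Conditioning on $V_{<i}=z$ gives

$$(H_z)_\#q_e=q_e'\tag{2}$$

for almost every $z$, and then for every $z$ by continuity.

For any smooth path $z(s)$ in $M_{<i}$, the maps $H_{z(0)}^{-1}H_{z(s)}$ therefore form a path of symmetries of the design at $i$. If the design is rigid, $H_z$ does not depend on $z$, and $W'$ recovers node $i$. If $i$ has no nondescendant, it is first in the order, and the same conclusion is immediate.

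**5. Parents.** Let $i$ have parents, and take $e$ and $\varphi$ from (R4). By (2) and $r_e\circ\Psi=r'_e$,

$$\mu_i\big(\Psi_{\mathrm{pa}(i)}(v')\big)=\int\varphi\big(r'_e(u,v'_{\mathrm{pa}'(i)})\big)\,q'_e(u)\,du.$$

Lemma 3 now shows that

$$\Psi_{\mathrm{pa}(i)}\text{ depends only on }v'_{\mathrm{pa}'(i)}.\tag{3}$$

Each $\Psi_j$ does depend on $v_j'$, because its diagonal block is invertible. Hence $\mathrm{pa}(i)\subseteq\mathrm{pa}'(i)$, which proves $G\subseteq G'$.

**6. Known graph.** Suppose $G'=G$. Consider the map $(\mu_i,(r_e)_{e\in E_i})$ on $M_{\mathrm{pa}(i)\cup\{i\}}$, omitting $\mu_i$ at a root. Its differential is block triangular, and by (R3) and (R4) it is injective on a dense set. By Lemma 3, $\Psi_i$ depends only on $v'_i$ and $v'_{\mathrm{pa}(i)}$. By (3) applied to any child $c$ of $i$, it also depends only on $v'_{\mathrm{pa}(c)}$. So $\Psi_i$ depends only on $v_i'$ and $v'_{\mathrm{sur}(i)}$. If $\mathrm{sur}(i)=\varnothing$, then $H_z$ does not depend on $z$, and $W'$ recovers node $i$.

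Steps 4 and 6 prove the two sufficiency statements. Theorem 2 proves both necessity statements. ∎

### Proof of Theorem 7

If $k_i\ge\kappa_{\min}(M_i)$ for all $i$, parts (b) and (c) of Theorem 4 supply a rigid design at every node, without reference to the graph. Theorems 5(a) and 6 give the first clause.

If $k_i\ge\kappa_{\rm gen}(M_i)$ for all $i$, the same two parts show that the rigid designs at every node contain an open dense set. Theorems 5(b) and 6 give the second clause.

If $k_i<\kappa_{\min}(M_i)$, every design at $i$ is flexible by Theorem 4(a). If $\kappa_{\min}(M_i)\le k_i<\kappa_{\rm gen}(M_i)$, then $M_i$ has a boundary and $k_i=d_i\ge2$. Theorem 4(b) then gives a nonempty open set of flexible designs. In both cases Theorem 2 proves the last clause. ∎

### Proof of Theorem 8

Suppose $i$ has no children, and fix all other latent coordinates. Only the $k_i$ ratios indexed by $E_i$ vary with $v_i$. If there is a ratio decoder, they define a continuous injection $M_i\to\mathbb R^{k_i}$. This is an embedding because $M_i$ is compact.

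Conversely, at each node take a smooth embedding $\iota:M\to\mathbb R^k$, and set

$$q_1=1,\qquad q_{a+1}\propto e^{\iota_a}\quad(1\le a<k),\qquad p\propto e^{\iota_k}.$$

These choices define a point of $\Theta$ at which the map $v\mapsto(\rho(v),-\log r_1(v,z))$ equals $\iota$ up to a constant. Embeddings of a compact manifold form a $C^1$-open set. On a neighborhood of this point of $\Theta$, the map is therefore an embedding for every $z$. It is a function of the node's ratios, so those ratios and the parent values determine the node's value. Induction along a topological order gives a ratio decoder.

At nodes with $k=d$, all nearby designs are rigid by Step 2 of the proof of Theorem 4. Shrink the neighborhood accordingly, and intersect it with the open dense sets from Theorems 4(c) and 5(b). The result is a nonempty open set of worlds, each identified by Theorem 6. ∎
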